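# Quantum filtering and maximum matching in general graphs in subquadratic time

Claude

*Autonomous unpublished manuscript*

## Abstract

Many global constraints are filtered by finding a maximum matching and then discarding the edges that lie in no maximum matching. When the graph is not bipartite, as for `symmetric_alldifferent`, neither step was known to admit a quantum algorithm faster than reading a dense input. We give such algorithms for both steps, with bounded error, assuming quantum access to the adjacency matrix and quantum random access memory. A maximum matching of any $n$-vertex graph can be found in time $\tilde O(n^{11/6})$. The bound becomes $\tilde O(n^{7/4})$ if a recently announced almost-linear classical matching algorithm is used as a subroutine. Given a maximum matching, short vertex labels that identify all removable edges can be computed in time $\tilde O(n^{3/2})$, which is optimal up to logarithmic factors. Every classical algorithm needs $\Omega(n^2)$ time for either task.

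## 1 Introduction

A constraint solver alternates between branching and inference, and much of the inference is done by filtering algorithms for global constraints. Booth, O'Gorman, Marshall, Hadfield and Rieffel [1] proposed running these algorithms on a quantum co-processor. They treated `alldifferent` and its relatives, whose solutions are matchings in a bipartite graph, and ended with two questions. Can the improved quantum *query* bounds for matching be turned into *time* bounds? And can quantum computers accelerate the constraints on general graphs that are filtered through the Gallai–Edmonds decomposition [2, 3]?

The first question has since become more pressing. On a dense graph, the quantum matching algorithm used in [1], due to Dörn [4], takes time $\tilde O(n^2)$. Classical matching in almost-linear time has now been announced for all graphs [5]. A polynomial quantum advantage therefore requires an algorithm that runs in less time than it takes to read the input.

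We give such an algorithm, in the adjacency matrix model with quantum random access memory (QRAM) and with bounded error. The notation $\tilde O$ hides factors polylogarithmic in $n$. The contributions are the following.

i. A maximum matching in a general graph can be found in quantum time $\tilde O(n^{11/6})$ (Theorem 1). With the classical algorithm of [5] as a subroutine, the time is $\tilde O(n^{7/4})$. The second bound is the only one that depends on that preprint.

ii. Given a maximum matching, the edges that belong to some maximum matching can be determined in quantum time $\tilde O(n^{3/2})$ (Theorem 2). There may be $\Theta(n^2)$ edges to remove, so the output is a short label for each vertex, from which the status of any edge can be read. The exponent $3/2$ is optimal.

iii. Domain consistency for `symmetric_alldifferent`, with output in this form, can therefore be enforced within the time bounds of (i). Classically it needs $\Omega(n^2)$ time (Corollary 3 and Proposition 4).

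The main idea is in (i). We repeatedly solve the problem on a sparse subgraph and search the input for edges that contradict the optimality certificate. Searching all pairs each time is too slow. We instead let the certificates refine several partitions of the vertices, and search only inside their classes. A refinement can hide edges of the optimal matching, but a counting inequality charges those edges to contradictions of the certificate. With logarithmically many partitions, refined at geometrically decreasing rates, the losses add up to less than the contradictions that pay for them.

Section 2 gives background, Section 3 discusses related work, and Section 4 fixes the computational model. Section 5 contains the algorithms and lower bounds. Section 6 considers their use during search, and Section 7 concludes.

## 2 Background

We refer to [6] for the standard facts of matching theory used here. Throughout, $G=(V,E)$ is a simple graph on $n\ge4$ vertices, $\nu(G)$ is the size of its largest matching, and logarithms are binary.

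### 2.1 The `symmetric_alldifferent` constraint

**Definition 2.1.** Let $x_1,\dots,x_n$ have domains $D_i\subseteq\{1,\dots,n\}\setminus\{i\}$. The constraint `symmetric_alldifferent`$(x_1,\dots,x_n)$ requires that $x_i=j$ if and only if $x_j=i$.

The constraint models pairing problems, such as scheduling one round of a tournament. Join $i$ and $j$ when $j\in D_i$ and $i\in D_j$. The solutions are then the perfect matchings of this graph.

An edge is *allowed* if it lies in a maximum matching, and *forbidden* otherwise. Enforcing domain consistency means deciding whether a perfect matching exists and, if so, keeping exactly the values that correspond to allowed edges.

### 2.2 Covers

**Definition 2.2.** A *cover* consists of a set $A\subseteq V$ and a partition of $V\setminus A$ into *parts*. Its *value* is $|A|+\sum_K\lfloor |K|/2\rfloor$, where $K$ ranges over the parts. A pair of vertices is *uncovered* if its ends lie in two different parts.

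By the Tutte–Berge formula, every graph $H$ has a cover of value $\nu(H)$ with no uncovered edge.

**Lemma 2.3.** Take a matching $M^*$ and a cover of value $|M^*|-d$. Suppose that $M^*$ has $\eta$ uncovered edges, $a$ edges inside $A$, and $b_K$ edges between $A$ and each part $K$. Then
$$d+a+\sum_K\lfloor b_K/2\rfloor\le\eta .$$

*Proof.* Let $i_K$ count the edges of $M^*$ inside $K$. Then $|M^*|=\eta+a+\sum_K(b_K+i_K)$. We also have $|A|\ge 2a+\sum_K b_K$ and $\lfloor|K|/2\rfloor\ge i_K+\lfloor b_K/2\rfloor$. Adding these inequalities shows that the value is at least $|M^*|-\eta+a+\sum_K\lfloor b_K/2\rfloor$. ∎

### 2.3 Barriers

Suppose that $G$ has a perfect matching, and write $\mu(v)$ for the mate of $v$. A *barrier* is a nonempty set $X$ such that $G-X$ has $|X|$ odd components. It cannot have more.

Every perfect matching matches the vertices of $X$ into distinct odd components, and has no other edge leaving a component. The vertex of $X$ matched by $\mu$ into an odd component is the *gate* of that component. By Tutte's theorem, $G-u-v$ has no perfect matching exactly when some barrier contains both $u$ and $v$. In particular, an edge is forbidden exactly when it lies inside a barrier.

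### 2.4 Edmonds' search

Edmonds' search [7] grows an alternating forest from the vertices missed by a matching $M$. Each vertex is *outer*, *inner* or *unreached*, and the outer vertices are partitioned into *blossoms*. An edge is *actionable* if it joins an outer vertex to an unreached vertex or to an outer vertex of another blossom. Actionable edges may be processed in any order. A search that reaches $s$ vertices processes $O(s)$ such edges, with $\tilde O(s)$ bookkeeping in total.

Either the search augments $M$, or it runs out of actionable edges and $M$ is maximum. In the second case we have the Gallai–Edmonds decomposition:

- The outer vertices are those missed by some maximum matching, and the inner vertices are their other neighbors.
- The blossoms are the connected components of the outer vertices. Each is *factor-critical*: deleting any one vertex leaves a graph with a perfect matching.
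- Let $A$ be the set of inner vertices, and take as parts the blossoms and the set of unreached vertices. This cover has value $|M|$ and no uncovered edge.

## 3 Related work

For a graph with $m$ edges, the algorithm of Micali and Vazirani finds a maximum matching in time $O(m\sqrt n)$ [8]. The preprint [5] gives a randomized algorithm with time $(n+m)^{1+o(1)}$. Quantum running times were studied by Ambainis and Špalek [9], by Dörn [4], and for weighted graphs by Mirsohi, Irani and Goodrich [10]. None of these bounds is subquadratic on dense graphs.

Query complexity is better understood. Lin and Lin [11] obtained $O(n^{7/4})$ queries for bipartite graphs, and Kimmel and Witter [12] did so for general graphs, leaving the time complexity open. The optimal bound $\tilde O(n^{3/2})$ is due to Blikstad et al. [13] for bipartite graphs and to Lu, Ren, Liu and Tang [14] for general graphs. These results do not give comparable running times. For example, [14] optimizes over an exponentially large family of dual solutions.

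Our matching algorithm borrows several ideas. Doubling the sampling probability of violated constraints is due to Clarkson [15], and Assadi [16] applied it to approximate matching. Balancing surplus against shortfall on a fixed unknown matching, and bounding cost by the description length of dual solutions, both appear in [14]. Examining edges less often when they have more slack is familiar from incremental topological ordering [17]. The new ingredient is the hierarchy of partitions in Section 5.1, including its treatment of odd sets. It makes the search spaces small and also quick to index.

For finding all allowed edges, the published algorithms known to us take $O(nm)$ time [2, 18] or use matrix multiplication [19]. Accelerating the $n$ searches of the former by Grover's algorithm gives only $\tilde O(n^{5/2})$. The structure computed in Section 5.2 is closely related to the Kotzig–Lovász partition [6] and Kita's extension of it [20]. We also use the interleaved searches of Even and Shiloach [21], and random pivots as in divide-and-conquer algorithms for strong components [22].

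## 4 Quantum resources and data access

We use the adjacency matrix model of [1]. One query maps $|u,v,b\rangle$ to $|u,v,b\oplus[uv\in E]\rangle$. For a constraint, this is access to domains stored as bit vectors. The algorithms also use QRAM, which is written classically and read in superposition at polylogarithmic cost. Time counts queries, gates, memory accesses and classical steps. It includes writing all auxiliary data.

We need two known tools.

**Search** [23, 24]. Suppose that $N$ candidates can each be indexed and tested in time $\tilde O(1)$. If there are $s$ solutions, all can be listed in time $\tilde O(\sqrt{N(s+1)})$. The first solution, at position $i$, can be found in time $\tilde O(\sqrt i)$, or its absence established in time $\tilde O(\sqrt N)$. The error can be made $n^{-c}$ for any constant $c$. We therefore analyze the algorithms as if no search failed.

**Random strings** [25]. A quantum algorithm that runs in time $T$ with quantum access to a uniformly random string of polynomial length can be simulated without that string in time $\tilde O(T)$, using QRAM.

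A *neighbor search* finds a neighbor of a given vertex that satisfies an $\tilde O(1)$-time predicate, or reports that there is none. It costs $\tilde O(\sqrt n)$. "With high probability" means with probability $1-n^{-c}$, for a constant $c$ of our choice.

**Lemma 4.1.** Edmonds' search on $G$ takes time $\tilde O(s\sqrt n)$ if it reaches $s$ vertices. On a graph held in QRAM as adjacency lists, with at most $m\ge n$ edges, it takes time $\tilde O(\sqrt{nm})$. In the latter case, edges may be inserted and the search resumed, at an extra cost of $\tilde O(1)$ per edge.

*Proof.* Each vertex $v$ that becomes outer is scanned once. The scan moves along its row or list, jumping by quantum search to the next actionable entry. A skipped edge can become actionable only when its other end becomes outer, and that end is then scanned. An inserted edge is examined once on arrival.

If the row or list has length $d_v$ and causes $k_v$ actions, the scan costs $\tilde O(1+\sqrt{d_v(k_v+1)})$. Since $\sum_v(k_v+1)=O(s)$, both bounds follow from the Cauchy–Schwarz inequality. ∎

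## 5 Quantum-accelerated filtering in general graphs

All results are in the model of Section 4, with error probability at most $1/3$.

**Theorem 1.** A maximum matching of an $n$-vertex graph can be found in quantum time $\tilde O(n^{11/6})$. Given a classical bounded-error algorithm for maximum matching with time $(n+m)^{1+o(1)}$, as provided by [5], the time is $\tilde O(n^{7/4})$.

**Theorem 2.** Given a maximum matching, one can compute in quantum time $\tilde O(n^{3/2})$ a label of $O(\log^2 n)$ bits for each vertex. Whether an edge is allowed can be decided classically, in time $\tilde O(1)$, from the labels of its ends.

**Corollary 3.** Within the time bounds of Theorem 1, one can either determine that a `symmetric_alldifferent` constraint on $n$ variables is unsatisfiable, or compute labels describing its domain-consistent domains. Testing a value then takes two lookups in the original domains and $\tilde O(1)$ classical time.

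The corollary follows from the two theorems and Section 2.1.

### 5.1 Subroutine: Finding a maximum matching

The main procedure, Sparsify, has a parameter $R\le n$, which is a power of two. It runs for $R$ rounds and builds a subgraph $H\subseteq G$. We will show that $H$ has $\tilde O(n\sqrt R)$ edges, and that $\nu(H)$ is within $\tilde O(n/R)$ of $\nu(G)$ in expectation. Put
$$\ell=\lceil 2\log n\rceil,\qquad \kappa=12\ell^2 .$$

#### 5.1.1 Blocks and their refinement

There is one *level* for each $j\in\{1,2,4,\dots,R\}$, so there are at most $\ell$ levels. Each vertex has a left and a right *copy*. A level maintains disjoint sets of copies, called *blocks*, and a *list* of ordered pairs.

An ordered pair $(u,v)$ *lies in* a block if the block contains the left copy of $u$ and the right copy of $v$. A level *watches* the pairs that lie in its blocks or on its list. Initially there is one block containing all $2n$ copies, and the list is empty.

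Fix a cover and a block $Q$ of level $j$. A part $K$ is *large* in $Q$ if $Q$ contains at least $j$ copies of vertices of $K$, and *small* otherwise. Divide $Q$ into the following *groups*:

- $Q_K$, for each large part $K$, consisting of the copies from $K$;
- $Q_+$, consisting of the left copies from $A$ and the right copies from small parts;
- $Q_-$, consisting of the right copies from $A$ and the left copies from small parts.

To *refine* $Q$, we apply one of two rules. Each rule designates certain copies as *movers*.

**Trim.** This rule applies if exactly one part is large and $|Q_+|,|Q_-|<j$. The movers are the copies from small parts. List every pair lying in $Q_+\cup Q_-$ that involves a mover. Remove the movers from $Q$; they will belong to no block again.

**Split.** This rule applies otherwise. The movers are the copies outside a largest group, with ties broken in a fixed way. List every pair lying in $Q$ whose ends are in the same small part. Replace $Q$ by its nonempty groups.

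The movers are determined by $Q$ and the cover, whether or not the refinement is carried out.

**Lemma 5.1.** The refinement of a block $Q$ at level $j$ has these properties.

(a) Every uncovered pair lying in $Q$ involves a mover.

(b) Each mover leaves all blocks or enters one of size at most $|Q|/2$. At most $2j$ pairs are listed per mover.

(c) A pair that stops being watched is uncovered, or lies inside $A$, or joins $A$ to a large part. The last case occurs only in a split.

(d) In a split, the number of large parts is at most $2/j$ times the number of movers.

(e) Given $Q$, the new blocks and the set of uncovered pairs lying in $Q$ can be encoded with $O(j\log n)$ bits per mover.

*Proof.* Consider first a trim. An uncovered pair has an end in a small part, which gives (a). Since $|Q_+\cup Q_-|<2j$, we have (b). A pair that leaves the block without being listed joins a small part to the large part, so it is uncovered. This gives (c). For (e), if there is a mover, record the fewer than $2j$ copies in $Q_+\cup Q_-$, each with its part or its membership in $A$.

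Now consider a split. A pair lying in one group has both ends in one part or has an end in $A$. Hence an uncovered pair meets two groups, which gives (a).

Every group other than the chosen largest one has size at most $|Q|/2$. A listed pair has its left end in $Q_-$ and its right end in $Q_+$, so it involves a mover. That mover is in fewer than $j$ listed pairs. This gives (b).

Pairs between $A$ and a small part remain in $Q_+$ or $Q_-$. Pairs inside a part remain in a block or are listed. This gives (c).

If some part is large, then at least two groups have size at least $j$, because the trim rule did not apply. With $g\ge2$ such groups there are at least $(g-1)j\ge gj/2$ movers. This gives (d).

For (e), record the type of the largest group and each mover with its group. For each mover from a small part, also record the fewer than $j$ copies of that part in $Q$. The group and side of a copy reveal whether it comes from $A$. A pair is uncovered exactly when it meets two groups, has no end in $A$, and is not inside a small part. The record determines all of this.

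Under either rule, a block without movers is unchanged and has no uncovered pair, so nothing needs to be recorded for it. ∎

By (b), a copy is a mover in at most $\log(2n)+1\le\ell$ refinements of a given level. Thus the refinements of one level have at most $2n\ell$ movers in total, and its list never exceeds $4jn\ell$ pairs.

#### 5.1.2 The sparsification procedure

Call a level *low* if $j\le\sqrt R$, and *high* otherwise. For each level $j$ and ordered pair $p$, let $\xi_j(p)$ be an independent uniform element of $\{1,\dots,2^\ell\}$. Let $f_j(p)$ be the number of times that $p$ has been flagged at level $j$ so far.

> **Algorithm 1: Sparsify$(M_0,R)$**
>
> Set $H\leftarrow M_0$. Repeat the following for $R$ rounds.
>
> 1. Compute a maximum matching of $H$, and a cover of value $\nu(H)$ with no uncovered edge of $H$.
> 2. For each level $j$, independently with probability $1/j$, *check* the level:
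>    - Flag every uncovered pair lying in one of its blocks. If the level is high, also flag every uncovered pair on its list.
>    - *Select* each pair $p$ just flagged that is an edge of $G$ and satisfies $\xi_j(p)\le2^{f_j(p)}$. Add the selected edges to $H$.
>    - With probability $1/\kappa$, refine all blocks of the level. If the level is low, add to $H$ every newly listed pair that is an edge of $G$.
>
> Return the last matching computed.

Edges of $H$ are never uncovered in later rounds. This has two consequences. An ordered pair that is an edge is flagged at most $\ell$ times at each level. Also, an uncovered edge watched by a level is flagged whenever that level is checked, since the edges on a low level's list are already in $H$.

**Lemma 5.2 (Progress).** The returned matching $M$ satisfies $\mathbb E[\nu(G)-|M|]\le18n\ell^3/R$.

*Proof.* Fix a maximum matching $M^*$ of $G$ and orient its edges arbitrarily. Let $\eta_t$ be the number of its edges that are uncovered in round $t$, and let $\eta=\sum_t\eta_t$. Since $H$ only grows, Lemma 2.3 gives $\nu(G)-|M|\le\eta_t$ for every $t$. It suffices to show that $\mathbb E\eta\le18n\ell^3$.

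Let $\lambda_j$ count the edges of $M^*$ that level $j$ no longer watches at the end. A pair that stops being watched is never watched again at that level.

Consider a refinement of level $j$ in round $t$, with $q$ movers over all blocks. By Lemma 5.1(d), at most $2q/j$ parts are large in some block that is split. Each such part $K$ is joined to $A$ by $b_K\le1+2\lfloor b_K/2\rfloor$ edges of $M^*$. By Lemmas 5.1(c) and 2.3, the number of edges of $M^*$ that stop being watched is at most
$$\eta_t+a+2\sum_K\lfloor b_K/2\rfloor+\frac{2q}{j}\ \le\ 3\eta_t+\frac{2q}{j}.$$
The refinement occurs with probability $1/(\kappa j)$, using coins tossed after the cover is fixed. The values of $q$ sum to at most $2n\ell$. Therefore
$$\mathbb E\lambda_j\le\frac1j\left(\frac{3\,\mathbb E\eta}{\kappa}+4n\ell\right).\tag{1}$$

We next bound $\eta$ in terms of the $\lambda_j$. Whenever an edge of $M^*$ is uncovered, charge the occurrence to the lowest level watching that edge at the start of the round.

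Level 1 is checked in every round, so it receives at most $n\ell$ charges. An occurrence charged to a level $j\ge2$ produces a flag there with probability $1/j$. Only the $\lambda_{j/2}$ edges lost by level $j/2$ can be charged to level $j$, and each is flagged there at most $\ell$ times. So the expected charge to level $j$ is at most $j\ell\,\mathbb E\lambda_{j/2}$. Finally, at most $R\lambda_R$ occurrences are watched by no level.

Combining these bounds with (1),
$$\mathbb E\eta\le n\ell+\sum_j2j\ell\,\mathbb E\lambda_j\le n\ell+2\ell^2\left(\frac{3\,\mathbb E\eta}{\kappa}+4n\ell\right)\le\frac{\mathbb E\eta}{2}+9n\ell^3 .$$
As $\eta\le nR$ is bounded, the claim follows. ∎

**Lemma 5.3 (Sparsity).** With high probability, the following hold at every level $j$.

(a) Each copy is a mover in $\tilde O(1)$ checks.

(b) There are $\tilde O(R/j)$ checks.

(c) The number of selected pairs is $\tilde O(n\sqrt R)$.

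In particular, $H$ has $\tilde O(n\sqrt R)$ edges.

*Proof.* Each check in which a copy is a mover leads to a refinement with probability $1/\kappa$, and this can happen at most $\ell$ times. Chernoff bounds give (a) and (b).

When (a) and (b) hold, the entire sequence of sets flagged at level $j$ can be encoded in $D=\tilde O(n\sqrt R)$ bits. First record which rounds had checks and refinements. For a low level, add the encoding of Lemma 5.1(e) for every check, which takes $\tilde O(nj)$ bits in total. For a high level, add the whole cover for every check, which takes $\tilde O(nR/j)$ bits. In both cases a decoder can follow the blocks and recover the flagged sets.

Fix any string of at most $D$ bits that decodes to such a sequence. Let $f(p)$ be the number of its sets that contain $p$. For each ordered edge $p$ with $f(p)\ge2$, define
$$\phi_p=\begin{cases}0&\text{if }\xi_j(p)\le2^{f(p)-1},\\ 2&\text{if }2^{f(p)-1}<\xi_j(p)\le2^{f(p)},\\ 1&\text{otherwise.}\end{cases}$$
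For a fixed string, these variables are independent and have expectation at most 1. Thus $\prod_p\phi_p\ge2^{D+n}$ has probability at most $2^{-D-n}$. By a union bound, with probability at least $1-2^{1-n}$ this inequality fails for all strings at once.

Now take the string that describes the actual run. No $\phi_p$ is zero, since otherwise $p$ would have entered $H$ before the round of its last flag. Every selected pair with $f(p)\ge2$ has $\phi_p=2$. Hence there are fewer than $D+n$ such pairs. A pair selected at its first flag has $\xi_j(p)\le2$, and with high probability only $O(\log n)$ pairs have this property. This proves (c).

The remaining edges of $H$ come from $M_0$ and from the lists of the low levels, which have total size $\tilde O(n\sqrt R)$. ∎

**Lemma 5.4 (Time).** With high probability, all executions of step 2 together take time $\tilde O(nR+n^{3/2}R^{1/4})$.

*Proof.* Assume the conclusions of Lemma 5.3. At each check, compute the groups and movers in time $\tilde O(n)$. Store the cover and the block of every copy. For each copy, keep a record of the checks in which it was a mover.

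Flags on pairs lying in blocks are not written down. By Lemma 5.1(a), every such flag on $(u,v)$ occurred at a check recorded for one of its two copies. There are $\tilde O(1)$ of these checks, and the stored data show whether the pair was flagged at each. Thus $f_j(p)$ can be computed in time $\tilde O(1)$. The same argument shows that each pair is flagged $\tilde O(1)$ times while it lies in a block.

To index the uncovered pairs in blocks, sort the right copies outside $A$ in each block by part. A left copy outside $A$ forms an uncovered pair with all of these except one interval. With prefix sums, the $i$-th uncovered pair can then be found in time $\tilde O(1)$. We list the selected pairs by quantum search.

Suppose that check $c$ has $N_c$ candidates and $s_c$ solutions. Over all levels, $\sum_cN_c=\tilde O(n^2)$ and $\sum_c(s_c+1)=\tilde O(n\sqrt R)$. By Cauchy–Schwarz, the searches cost
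$$\tilde O\Big(\sum_c\sqrt{N_c(s_c+1)}\Big)=\tilde O(n^{3/2}R^{1/4}).$$

Lists are handled classically, with explicit flag counters. Level $j$ has $\tilde O(nj)$ listed pairs and $\tilde O(R/j)$ checks, so this costs $\tilde O(nR)$. The values $\xi_j(p)$ are read from a random string, which is simulated as in Section 4. ∎

#### 5.1.3 Proof of Theorem 1

Choose a power of two $R_0\le n^{3/4}$. Run Sparsify for $R=R_0,2R_0,4R_0,\dots$, up to the largest power of two not exceeding $n^{3/4}$. The first call starts from the empty matching. Each later call starts from the matching returned by the preceding one. Finally, run Edmonds' search on $G$ repeatedly until it finds no augmenting path. The result is a maximum matching.

**First call.** Implement step 1 with a classical matching algorithm, followed by one Edmonds' search to obtain the cover. If that algorithm takes time $T(m)$ on $n$ vertices and $m$ edges, the cost is $\tilde O\big(R_0\,T(\tilde O(n\sqrt{R_0}))\big)$. A randomized algorithm is repeated $O(\log n)$ times, keeping the largest valid matching.

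**Later calls.** Keep one Edmonds' search running as edges enter $H$, and restart it only after an augmentation. By Lemma 5.2 for the preceding call, the expected number of augmentations is $\tilde O(n/R)$. By Lemmas 4.1 and 5.3, each search costs $\tilde O(nR^{1/4})$. Inserting the edges and reading off the covers costs $\tilde O(nR)$. Summing over $R$, step 1 costs $\tilde O(n^2R_0^{-3/4}+n^{7/4})$ in expectation.

**Remaining work.** By Lemma 5.4, step 2 costs $\tilde O(n^{7/4})$ over all calls. After the last call, $\tilde O(n^{1/4})$ augmentations remain in expectation, and each costs $\tilde O(n^{3/2})$.

Abort if a resource bound of Lemma 5.3 is exceeded. The expected time is then
$$\tilde O\left(R_0\,T\big(\tilde O(n\sqrt{R_0})\big)+n^2R_0^{-3/4}+n^{7/4}\right).$$
For $T(m)=O(m\sqrt n)$, take $R_0=\Theta(n^{2/9})$. The first two terms are then $\tilde O(n^{11/6})$. For $T(m)=m^{1+o(1)}$, take $R_0=\Theta(n^{1/3})$. The first term is then $n^{3/2+o(1)}$ and the second is $\tilde O(n^{7/4})$. Stopping at ten times the bound on the expected time gives a worst-case bound, with total error below $1/3$. ∎

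### 5.2 Subroutine: Removing edges

Run Edmonds' search from the given maximum matching. Every edge at an outer vertex $u$ is allowed, since it can be swapped into a maximum matching that misses $u$. By the Gallai–Edmonds theorem, every other edge at an inner vertex is forbidden. An edge between unreached vertices is allowed exactly when it is allowed in the subgraph that the unreached vertices induce.

We may therefore assume that we have a perfect matching $\mu$. We will classify the edges using $\tilde O(n)$ neighbor searches and $\tilde O(n)$ other operations.

#### 5.2.1 Rooted graphs

Call $G$ *rooted at* $r$ if $G-r$ is factor-critical, and put $\rho=\mu(r)$. Appendix A constructs a tree on $V\setminus\{r\}$, with root $\rho$ and parent map $\pi$, such that:

- $\pi(x)$ is adjacent to $\mu(x)$ for every $x\ne\rho$;
- no path to the root contains both a vertex and its mate.

A vertex counts as one of its own ancestors.

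A set $Z$ is *saturated* if it contains every barrier that it meets. An edge between two disjoint saturated sets lies in no barrier, so it is allowed. The set $V\setminus\{r\}$ is saturated, since $G-r-x$ has a perfect matching for every $x\ne r$. The next lemma is our tool for dividing saturated sets.

A *route* for $Z$ is a sequence $x_0,\dots,x_k$, no two of them mates, in which each $\mu(x_i)$ with $i<k$ is joined to $x_{i+1}$ by a path with no interior vertex in $Z$.

**Lemma 5.5.** Let $K\subseteq V\setminus Z$ be connected. Take a rooted forest whose vertex set contains $Z$. Suppose that every path to a root is a route for $Z$, and that the mate of every root lies in $K$ or has a neighbor in $K$. Then every barrier $X\subseteq Z$ lies in a single tree.

*Proof.* Let $x_0,\dots,x_k$ be the path from a vertex $x_0\in X$ to its root. We show by induction that $\mu(x_i)$ lies in an odd component of $G-X$ whose gate is among $x_0,\dots,x_i$.

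This is clear if $x_i\in X$. Otherwise $x_i$ lies in the component of $\mu(x_{i-1})$. It is not the mate of that component's gate, because the gate occurs earlier on the route. Hence $\mu(x_i)$ lies in the same component.

The component of $\mu(x_k)$ contains $K$, so it does not depend on $x_0$. Its gate therefore lies on the path from every vertex of $X$. ∎

For $S\subseteq Z$ with $\mu(S)\cap Z=\emptyset$, define a digraph $\Gamma(Z,S)$ on $S\cup(V\setminus Z)$. Its arcs are:

- both directions of every edge of $G-Z$;
- $y\to x$ for every edge with $y\notin Z$ and $x\in S$;
- $x\to\mu(x)$ for every $x\in S$.

**Definition 5.6.** A *piece* is a pair $(Z,S)$ with $\emptyset\ne S\subseteq Z\subseteq V\setminus\{r\}$ such that:

(P1) $Z$ is saturated and $\mu(S)\cap Z=\emptyset$;

(P2) every $x\in Z\setminus S$ has a parent, and $\pi(x)\in Z$;

(P3) one strong component of $\Gamma(Z,S)$, the *main* component, contains $r$, all of $S$, and every $v\notin Z$ with $\pi(v)\in Z$.

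We call $S$ the *core* of the piece and the components of $G-Z$ its *regions*. A region in the main component contains the mate of a core vertex, since no other arcs enter a region.

We start from the piece $(V\setminus\{r\},\{\rho\})$ and apply the following two steps for as long as possible.

**Fork step.** This applies if two vertices $u,u'\in S$ have their mates in the same region. Say that $x\in S$ *points to* $x'\in S$ if $x'$ has a neighbor in the region of $\mu(x)$. By (P3), this relation is strongly connected on $S$. Choose a spanning forest of $S$ with roots $u,u'$ in which every other vertex points to its parent. Its two trees are the new cores. Assign each vertex of $Z$ to the side of its nearest $\pi$-ancestor in $S$.

**Ear step.** This applies if some $x\in Z\setminus S$ has a neighbor outside $Z$. If some such $x$ has $\mu(x)\notin Z$, choose one for which $\mu(x)$ has least depth. Otherwise choose any such $x$.

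Let $x=x_1,\dots,x_k,z$ be the path under $\pi$ to the first vertex $z\in S$, and put $y_i=\mu(x_i)$. The new cores are
$$S^+=S\cup\{x_1,\dots,x_k\},\qquad Y=\{y_1,\dots,y_k\}\cap Z .$$
They are disjoint, by (P1) and the second property of $\pi$. Assign each vertex of $Z$ to the side of its nearest ancestor in $S^+\cup Y$. If $Y$ is empty, only the core changes.

**Lemma 5.7.** If no vertex of $Z\setminus S$ has its mate outside $Z$, then every region is main. In all cases, the vertex chosen by the ear step has a neighbor in a main region.

*Proof.* Let $v\notin Z\cup\{r\}$, and suppose that no ancestor of $v$ outside $Z$ has its mate in $Z\setminus S$. We show by induction on depth that $v$ is main.

If $\mu(v)\in S$, there are arcs both ways between $v$ and $\mu(v)$. Otherwise $\mu(v)\notin Z$. In that case, if $v=\rho$, it shares a region with $r$. If $\pi(v)\in Z$, then (P3) applies. In the remaining case $v$, $\mu(v)$ and $\pi(v)$ share a region, and we use induction.

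This proves the first statement, and also the second when the choice of $x$ was unrestricted. Otherwise let $y=\mu(x)\notin Z$. Both $y$ and $\pi(y)$ are neighbors of $x$. If $\pi(y)\in Z$, then $y$ is main by (P3). If not, $\pi(y)$ is main by the induction above and the minimality of the depth of $y$. ∎

**Lemma 5.8.** Both steps produce pieces.

*Proof.* Property (P2) and the condition on mates in (P1) hold by construction.

For saturation in a fork step, extend the chosen forest to $Z\setminus S$ using $\pi$. A path to a root follows $\pi$ and then stays in $S$. It contains no two mates, because $\mu(S)\cap Z=\emptyset$. Lemma 5.5 applies, with $K$ the region of $\mu(u)$ and $\mu(u')$.

In an ear step, let $K$ be a main region adjacent to $x_1$, and take $s\in S$ with $\mu(s)\in K$. Build a forest as follows. Give $S$ a spanning tree directed towards $s$ under the relation "points to". Make $y_1$ a second root, and give $y_i$ the parent $y_{i-1}$ for $i>1$. This is permitted because $\mu(y_i)=x_i$ is adjacent to $y_{i-1}$. All other vertices of $Z$ keep the parent $\pi$.

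Paths that reach $S$ are routes, as in a fork step. A path that reaches $Y$ contains no $x_i$, since the path from $x_i$ goes on to $z$ without meeting $Y$. So it too is a route. By Lemma 5.5, both sides are saturated.

For (P3), let $(Z',S')$ be a new side. Since $Z'\subseteq Z$ and $S'\supseteq S\cap Z'$, the digraph $\Gamma(Z',S')$ contains $\Gamma(Z,S)$. The old main component thus remains strongly connected. In an ear step, the side with core $S^+$ also has the walk
$$K\to x_1\to y_1\to\dots\to x_k\to y_k\to z,$$
and the side with core $Y$ has the reverse walk. After either step, therefore, both new cores lie in the main component of each side. Finally, a vertex $v\notin Z'$ with $\pi(v)\in Z'$ either lies outside $Z$ and was already main, or belongs to the other core by (P2). ∎

Suppose that neither step applies to $(Z,S)$, and put $W=Z\setminus S$. All neighbors of regions are in $S$. By Lemma 5.7 and the absence of a fork, exactly one matching edge leaves each region. So the regions are $|S|$ odd components of $G-S$, and $S$ is a barrier. The set $W$ is closed under $\mu$, and its outside neighbors are in $S$.

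Every perfect matching then matches $S$ into the regions and $W$ within itself. This classifies the edges of $G-r$:

- an edge between different final pieces is allowed;
- an edge inside a final piece that meets its core is forbidden;
- an edge inside $W$ is allowed exactly when it is allowed in $G[W]$.

We call $W$ the *remainder* of the piece.

**Lemma 5.9.** In a rooted graph on $s$ vertices, with $\pi$ given, the final pieces can be found with $\tilde O(s)$ neighbor searches and $\tilde O(s)$ other operations.

*Proof.* Represent the components of $G-Z$ by a union–find structure with union by size and rollback, and write $c(Z)$ for their number. To *release* a vertex is to remove it from $Z$ and merge it with the adjacent components. This takes one neighbor search per merge, plus one.

To *process* a piece, apply steps to it. After each division, set aside one side, containing at most two thirds of the vertices, and release its vertices. Continue with the other side until it is final. We maintain:

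- the core, and for each region the core vertices matched into it, noting the regions that have two or more;
- the non-core vertices with a neighbor outside $Z$, with a heap for those whose mate is outside $Z$;
- for each vertex, its children that are not in any core.

The second set is initialized with one search per vertex. It is updated by searching from each released vertex for new members. Each vertex joins it at most once while a piece is processed.

In an ear step, the walk costs $O(k)$. We charge this to the $x_i$, which remain core vertices from then on. We then enumerate the two sides alternately, one vertex at a time, using the cores and child lists. The first side to be exhausted is set aside.

In a fork step, two sides grow from $u$ and $u'$, taking turns to claim one vertex. A side may claim a non-core child of one of its vertices, or an unclaimed core vertex that points to one of its core vertices. It finds the latter by searching for a neighbor whose region contains the mate of an unclaimed core vertex. A failed search need not be repeated within the step.

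The first side that cannot move is set aside. No unclaimed core vertex points to it. By strong connectivity, all unclaimed core vertices can therefore be attached to the other side's tree, and we need not do so explicitly.

In both steps, the cost of a division is proportional to the size of the side set aside. Processing thus uses $O(|Z|+c(Z))$ searches.

It remains to prepare the union–find structure for each piece that was set aside. Roll back to the state for $G-Z$, and release the final piece. Divide the list of pieces set aside into two halves. Release one half and recurse on the other, then roll back and exchange their roles. When a single piece remains, process it.

The whole recursion has depth $O(\log^2 s)$. A node with vertex set $Z'$ uses $O(|Z'|+c(Z'))$ searches, and the sets at any one depth are disjoint. Fix a spanning tree of the connected graph $G$. Then $c(Z')$ is at most the sum of the tree degrees of the vertices of $Z'$. So each depth uses $O(s)$ searches. The other work exceeds this by at most a logarithmic factor. ∎

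#### 5.2.2 Proof of Theorem 2

An *instance* is a vertex set $U$ closed under $\mu$. We start with $U=V$.

> **Algorithm 2: RemoveEdges$(U)$**
>
> 1. Choose a pivot $p\in U$ uniformly at random. Run Edmonds' search in $G[U]-p$ from $\mu(p)$. Let $D$ be the set of outer vertices, and let $B$ consist of $p$ and the inner vertices.
> 2. Form a digraph on $B\cup D$. It has both directions of every edge inside a blossom, an arc $b\to\mu(b)$ for each $b\in B$, and an arc $u\to b$ for each edge with $u\in D$ and $b\in B$. Compute its strong components.
> 3. For each blossom $K$, add a new root adjacent to those $u\in K$ that have a neighbor $b\in B$ in their own strong component. Match the root to the vertex of $K$ whose mate is in $B$. Find the final pieces of this rooted graph.
> 4. Recurse on every nonempty remainder, and on $U\setminus(B\cup D)$ if it is nonempty.

**Correctness.** The set $B$ is a barrier of $G[U]$ whose odd components are the blossoms. Edges inside $B$, and edges from $B$ to unreached vertices, are therefore forbidden. The unreached vertices form an independent instance.

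Since blossoms are factor-critical, every matching of $B$ into distinct blossoms extends to a perfect matching. By the usual alternating cycle criterion for bipartite graphs, an edge between $B$ and $D$ is allowed exactly when its ends share a strong component. It follows that an edge inside a blossom is allowed exactly when it is allowed in the rooted graph of step 3. Section 5.2.1 classifies those edges.

Say that the call *explores* the vertices of $B\cup D$. Each explored vertex records the number of the call, its strong component, and whether it is in $B$. A vertex of $D$ also records its final piece and whether it is in the core.

To classify an edge, read the records of its ends in order. If a call explores only one end, the edge is forbidden. Otherwise the rules above decide its status, unless both ends are in one remainder. In that case, continue to the next records.

**Cost of one call.** Step 2 takes two depth-first searches, one in the digraph and one in its reverse, each with $O(|B\cup D|)$ neighbor searches. The neighbors of the new roots take one search per vertex of $D$. By Lemmas 4.1 and 5.9 and Appendix A, a call costs $\tilde O(|B\cup D|\sqrt n)$. Unreached vertices keep their instance name and incur no cost.

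It remains to show that, with high probability, every vertex is explored $O(\log n)$ times.

**Lemma 5.10.** Fix $U$ and $v\in U$. Suppose that the pivot $p$ puts $v$ and $p'$ in the same remainder $W$. Then the pivot $p'$ cannot put $v$ and $p$ in the same remainder.

*Proof.* Let $W$ come from a piece with core $S$ in the blossom $K$. In the digraph of step 2, let $B'$ consist of the vertices of $B$ that are reachable from $K$ but are not in its strong component. The $|B'|$ blossoms matched to $B'$ have all their outside neighbors in $B'$.

No vertex of $W$ is adjacent to the added root. The same holds for the $|S|-1$ regions that do not contain the root. Hence all edges from these sets to $B$ end in $B'$.

Put $X=S\cup B'$. Then $G[U]-X$ has at least $|X|-1$ odd components, and by parity it has $|X|$. So $X$ is a barrier, and $W$ is a union of even components of $G[U]-X$. Deleting $p'$ from an even component creates an odd one, so $X\cup\{p'\}$ is also a barrier.

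It follows that no vertex of $X$ is outer when the pivot is $p'$. A blossom containing $v$ is then connected and avoids $X$, so it lies inside $W$. But $p\notin W$. ∎

Let $P(U)$ be the set of pivots in $U$ that would explore $v$. A vertex $u\ne p$ belongs to $D$ exactly when $G[U]-p-u$ has a perfect matching, and $B\cup D$ consists of $D$ and its neighbors. Consequently $P(U')\subseteq P(U)$ for every instance $U'\subseteq U$ that contains $v$.

Given that a call explores $v$, its pivot is uniform in $P(U)$. By Lemma 5.10, of any two pivots in $P(U)$, at most one can leave the other in the remainder containing $v$. So each exploration of $v$ at least halves the expected size of $P$, which we count as zero once $v$ belongs to no instance.

While $v$ belongs to an instance, $P$ contains $v$. Hence $v$ survives $i$ explorations with probability at most $n2^{-i}$. A union bound over $v$ gives the time and label bounds of Theorem 2. ∎

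### 5.3 Lower bounds

**Proposition 4.** In the adjacency matrix model, with bounded error, deciding whether a perfect matching exists takes $\Omega(n^2)$ classical queries. Given a perfect matching, computing labels that identify the allowed edges takes $\Omega(n^2)$ classical queries and $\Omega(n^{3/2})$ quantum queries.

*Proof.* The first statement follows from a standard example. Two disjoint odd cliques, each of order about $n/2$, have a perfect matching exactly when some edge is added between them. This is a search over $\Omega(n^2)$ bits. The same example shows that connectivity needs $\Omega(n^2)$ classical queries. Connectivity also needs $\Omega(n^{3/2})$ quantum queries [24].

We reduce connectivity to the labeling problem. Given a graph $F$ on $\{1,\dots,k\}$, take matching edges $a_ib_i$ for $0\le i\le k$. Add $b_ia_j$ and $b_ja_i$ for every edge $ij$ of $F$. Also add $b_0a_1$, and $b_ia_0$ for every $i\ge1$. The edge $b_ia_0$ lies on an alternating cycle exactly when $F$ has a path from 1 to $i$. So the labels decide whether $F$ is connected. ∎

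## 6 Use within branch-and-infer search

Theorem 1 is needed when no good matching is available, as at the root of the search tree. At other nodes the solver holds a perfect matching from the previous call. If $k$ of its edges have since been deleted, at most $k$ Edmonds' searches repair it or establish infeasibility. By Lemma 4.1 and Theorem 2, new labels then cost $\tilde O((k+1)n^{3/2})$. The edges removed by the constraint itself need not be erased from the matrix, since they lie in none of its solutions.

The same bounds hold when specified variables may remain unpaired. Take two copies of $G$ and join the two copies of every such vertex. A perfect matching of this graph restricts to a solution on the first copy, and every solution extends to a perfect matching by mirroring. An edge joining two copies is allowed exactly when its vertex can be left unpaired.

The filter has bounded error, so it fits the bounded-error mode of classical backtracking described in [1]. The QRAM holds only classical data throughout.

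## 7 Conclusions

With matrix access and QRAM, both steps of matching-based filtering in general graphs take polynomially less time on a quantum computer than on any classical one. For `symmetric_alldifferent`, this gives positive answers to the two closing questions of [1] in that model.

The bound for removing edges is optimal up to logarithmic factors. For finding the matching, a gap remains between our exponents and the query exponent $3/2$ of [14]. One obstacle is the explicit lists needed for small parts of a cover. Another is the $\tilde O(n)$ classical work in each round. Our searches also rely on access to individual pairs, so they do not give a bound for adjacency lists. Constraints with general degree requirements remain open as well, because their usual reduction to matching creates vertices for every edge.

## Appendix A: Constructing the tree $\pi$

Factor-critical graphs have alternating ear decompositions [6]. We show how to extract one in near-linear time from the nested blossoms of Edmonds' search. An *ear* is a path whose ends, possibly equal, have already been built, and whose interior vertices are new and are matched in consecutive pairs.

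A nontrivial blossom $K$ is an odd cycle of smaller blossoms $K_0,\dots,K_{2h}$. Its base, the vertex not matched inside it, is the base of $K_0$. A matching edge joins the bases of $K_{2i-1}$ and $K_{2i}$ for each $i$.

For $v\in K$, let $P(K,v)$ be the usual even alternating path from $v$ to the base. If $v\in K_0$, this is $P(K_0,v)$. Otherwise it goes around the cycle to $K_0$, in the direction that starts with a matching edge. It crosses each smaller blossom $K_i$ on its way along a path $P(K_i,v_i)$ or the reverse of one.

Suppose that the vertices of $P(K,v)$ have been built. We complete $K$ recursively. First complete the smaller blossoms that the path crosses. The others, if there are any, form an arc of the cycle and are matched in consecutive pairs. Add the ear that runs through this arc, crossing each of its blossoms $K_i$ along a path $P(K_i,v_i)$ or its reverse. Then complete these blossoms.

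Start with the outermost blossom and the trivial path at its base $\rho$. Each blossom has exactly one path $P(K,v)$ expanded in it. The smaller blossom containing $v$ is found by binary search in the leaf order of the nesting tree. The total time is $O(s\log s)$ for $s$ vertices.

For an interior vertex $x$ of an ear, let $\pi(x)$ be the vertex that follows $\mu(x)$ when the ear is traversed from $x$ towards $\mu(x)$. Then $\pi(x)$ is adjacent to $\mu(x)$. A path under $\pi$ moves in one direction along an ear, using only one end of each matching edge, and then passes to an earlier ear or to $\rho$. It therefore reaches $\rho$ and contains no two mates.
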